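# The Price of Ambiguity in Decentralized Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized contextual matching market, $N$ agents learn their preferences from bandit feedback while a latent environment, one of $E$, changes the preferences of both sides from round to round. Existing algorithms need every agent to recognize the environment from its own ranking. We determine what can be achieved when an agent may confuse up to $D$ environments, and only the rankings of all agents together identify the active one. With one shared flag per round, the largest fraction of the optimal stable reward that every agent can secure is $\Theta(1/\min\{D,N,\sqrt E\})$. With $b$ further bits it is $\Theta(\min\{1,\,2^b/D+\sqrt{2^b/E}\})$ in large markets. For the full reward, $\Theta(\log E)$ bits per round are necessary and sufficient. Our algorithms attain these fractions with logarithmic regret on arbitrary sequences of environments.

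## 1 Introduction

A matching between agents and arms is stable if no agent and arm would both rather be with each other. Gale and Shapley (1962) showed that repeated proposals and rejections lead to the stable matching that is best for all agents. When agents must first learn their preferences from noisy rewards, the problem becomes one of competing bandits (Liu et al., 2020).

Parikh et al. (2024) extended this problem to markets that change in every round. Rewards are linear in privately observed features, and a latent environment determines the current rankings. They obtain logarithmic regret under a strong condition: whenever the environment changes, the ranking of *every* agent changes. This excludes even a market in which one agent's preferences shift while the others' stay the same. They also give a two-agent example in which the condition fails and regret is linear. Lin et al. (2026) keep the condition in their decentralized extension, citing that example.

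The example shows that something is lost without the condition. It does not say how much is lost, or how much communication would prevent the loss. We answer both questions up to constant factors.

*Motivating example:* Couriers on a delivery platform see only the offers made to them. A stadium event changes the offers in one district, and the couriers there start to compete for jobs elsewhere. A courier across town sees her usual offers, although her stable match has moved. She gets one proposal before conditions change again. If she guesses wrongly, she may lose her own job or take someone else's.

### 1.1 Our Contribution

*Markets with Ambiguity:* We require only that two different environments differ in the ranking of *some* agent. This holds automatically when the arms' preferences are fixed. The *ambiguity* $D$ is the largest number of environments that look alike to one agent. Earlier work treats $D=1$.

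*Algorithm:* We propose Optimistic Lottery Gale-Shapley (OL-GS). The agents draw a common random set of environments, and each proposes to its favorite stable partner among those consistent with its own ranking. If the true environment is in the set, stability ensures that wrong guesses cannot displace right ones. This move serves an agent unless many environments give it a better partner than the true one does. Such an agent is served well when everyone plays the stable matching of a single random environment. Mixing the two moves gives every agent a $1/(2\sqrt E)$ fraction of its stable reward, whereas the second move alone guarantees $1/E$.

*Theoretical Guarantees:* We establish the following.

- With the single flag used by Parikh et al., the best achievable fraction lies between $1/(4P)$ and $8/P$, where $P=\min\{D,N,\sqrt E\}$ (Theorem 8).
- In large markets, $b$ further bits have the effect of dividing both $D$ and $E$ by $2^b$, and no use of these bits does better (Theorem 8).
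- With $2\log_2E$ bits, the agents play the agent-optimal stable matching in all but $O(\log T)$ rounds, for every $D$. With $\log_2E-6$ bits, even three quarters of the stable reward is out of reach (Theorems 5 and 8).
- If the arms' preferences are fixed, the number of environments can be replaced by the number of distinct agent-optimal stable matchings that occur (Theorem 6).

### 1.2 Related Work

*Markets and Bandits:* Decentralized learning in static markets is studied by Sankararaman et al. (2021), Basu et al. (2021) and Kong and Li (2023). Ghosh et al. (2024) allow drifting rewards, and Chen et al. (2026) allow arrivals and departures. In those models the agents have time to reconverge after a change. The closest works are Parikh et al. (2024) and Lin et al. (2026). From the former we take the model, the triggered round-robin exploration, and the idea of keeping one Gale-Shapley pointer per environment. Lin et al. (2024) study fractions of the optimal stable reward in centralized markets, where the loss comes from ties.

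*Coordination with Little Communication:* Gonczarowski et al. (2019) prove that finding a stable matching needs $\Omega(N^2)$ bits. Dobzinski et al. (2014) and Cummings et al. (2016) bound the size of a matching that can be reached without interaction or with a short broadcast. Those bounds are in terms of market size. Ours are in terms of the latent structure, and our guarantees hold for each agent separately.

Our second lower bound borrows from the last two papers the device of hiding one free arm among congested ones. The geometric scaling in our first lower bound is familiar from prophet inequalities for dependent variables (Hill and Kertz, 1983). Hashing against a receiver's ambiguity is standard in communication with side information (Orlitsky, 1990).

### 1.3 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$, and $\lambda_{\min}(V)$ for the least eigenvalue of $V$.

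In a *Gale-Shapley step*, each agent proposes to the arm at a pointer into its list, and rejected agents advance their pointers. Pointers start at the top. We use the following standard facts for markets with at least $N$ arms (Gale and Shapley, 1962). No agent is rejected by $N$ arms, so only the top $N$ entries of each list matter. A step without rejections yields the agent-optimal stable matching. Hence that matching is reached within $N^2$ steps. Appendix A lists our notation.

## 2 Problem Setup

### 2.1 Contextual Matching Market

There are $N\ge2$ agents, $K\ge N$ arms and a known horizon $T$. Agent $i$ has an unknown parameter $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. In round $t$ it privately sees a feature $x_{ij}(t)$ of norm at most $L$ for each arm $j$. Its mean rewards $\mu_{ij}(t)=\langle\theta_i,x_{ij}(t)\rangle$ are distinct and lie in $[0,1]$.

Every agent proposes to one arm, and every arm accepts its favorite proposer. Let $m_i(t)$ be the arm that accepts agent $i$. The agent receives $\mu_{i,m_i(t)}(t)+\eta_i(t)$, where the $\eta_i(t)$ are independent, centered and 1-subgaussian. A rejected agent learns that it was rejected, and we set $\mu_{i,m_i(t)}(t)=0$.

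The agents share a random seed and an information board. After seeing its features and before proposing, each agent submits a flag bit and a word in $\{0,1\}^b$. Everyone then reads the AND of the flags and the XOR of the words. The case $b=0$ is the board used by the main algorithms of Parikh et al.

### 2.2 Environment and Regret

An environment $e$ consists of a ranking of the agents for each arm, and an ordered list $\sigma_i^e$ of the top $N$ arms for each agent. We call $\sigma_i^e$ the *view* of agent $i$, and $\sigma^e=(\sigma_1^e,\dots,\sigma_N^e)$ the *profile*. Let $m^*(e)$ be the agent-optimal stable matching of $e$.

There are at most $E$ environments, none of them known to the agents. The active environments $e(t)$, and features consistent with them, are fixed in advance. They may change arbitrarily between rounds.

**Assumption 1 (Joint Distinguishability).** Different environments have different profiles.

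**Definition 2 (Ambiguity).** The ambiguity of the market is $D=\max_{i,e}|\{e':\sigma_i^{e'}=\sigma_i^e\}|$.

For estimation we keep the conditions of Parikh et al.

**Assumption 3 (Features and Gap).** There are $\kappa,\Delta>0$ such that the following hold for each agent $i$.

1. There are $\lfloor K/d\rfloor\ge1$ disjoint groups of $d$ arms such that $\lambda_{\min}\big(\sum_{j\in G}x_{ij}(t_j)x_{ij}(t_j)^\top\big)\ge\kappa$ for every group $G$ and all times $t_j$.
2. In every round, its $\min\{N+1,K\}$ largest means differ pairwise by at least $\Delta$.

For $\alpha\in[0,1]$, the *$\alpha$-regret* of agent $i$ is
$$R_T^{(i)}(\alpha)=\sum_{t=1}^T\Big(\alpha\,\mu_{i,m_i^*(e(t))}(t)-\mu_{i,m_i(t)}(t)\Big).$$
The usual agent-optimal regret is the case $\alpha=1$.

Consider the markets that satisfy Assumptions 1 and 3 and have $N$ agents, at most $E$ environments and ambiguity at most $D$. Call $\alpha$ *achievable* if, for all fixed $K,d,L,\kappa,\Delta$, some algorithm has $\mathbb E[R_T^{(i)}(\alpha)]\le o(T)$ uniformly over these markets and their agents. Let $\alpha^*(N,E,D,b)$ be the supremum of the achievable values.

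## 3 Optimistic Lottery Algorithm

The agents build a public table of profiles. An entry is *open* while they run Gale-Shapley for it, and *solved* once each agent knows its own partner. We first describe how they use the solved entries, and then how they build the table. Views are encoded as strings of $\ell=N\lceil\log_2K\rceil$ bits. All random draws are fresh and come from the shared seed.

*The Lottery:* The XOR word carries a hash of the current profile, which narrows the solved entries to a public candidate set $C$. Agent $i$ narrows it further to a private set $C_i$ using its own view. There are three moves.

- **Optimistic$(p)$.** Draw $Z\subseteq C$ by keeping each element independently with probability $p$. Agent $i$ proposes to its favorite arm in $\{m_i^*(e'):e'\in Z\cap C_i\}$.
- **Common.** Draw $e'$ uniformly from $C$. Agent $i$ proposes to $m_i^*(e')$.
- **Solo.** Draw an agent and an arm uniformly and independently. The drawn agent proposes to its top arm, and all others propose to the drawn arm.

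An agent whose proposal is undefined proposes to arm 1.

---

**Algorithm 1** Lottery (at agent $i$, with view $\sigma_i$ and solved set $\mathcal S$)

1. Draw independent uniform matrices $H_1,\dots,H_N\in\mathbb F_2^{b\times\ell}$, and let $h(\sigma)=\sum_kH_k\sigma_k$.
2. Submit the word $H_i\sigma_i$ and read the XOR $z$.
3. Set $C=\{e'\in\mathcal S:h(\sigma^{e'})=z\}$ and $C_i=\{e'\in C:\sigma_i^{e'}=\sigma_i\}$.
4. Follow the first of these rules whose ratio is largest.
   - *Rule 1:* toss a fair coin between Optimistic$(|C|^{-1/2})$ and Common. Its ratio is $\alpha_1=\frac12\big(1+(E-1)2^{-b}\big)^{-1/2}$.
   - *Rule 2:* play Optimistic$(p)$ with the $p$ that attains the ratio $\alpha_2=\max_{p\in[0,1]}p\big(1-p(D-1)2^{-b}\big)$.
   - *Rule 3:* play Solo. Its ratio is $\alpha_3=1/(2N)$.

---

In line 4 the agents use the size and the ambiguity of $\mathcal S$ in place of $E$ and $D$. This can only raise the ratios, so neither quantity has to be known.

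*Estimating the View:* Using exploration rounds only, agent $i$ forms
$$V_i=I+\sum_sx_sx_s^\top,\qquad \hat\theta_i=V_i^{-1}\sum_sr_sx_s,\qquad w_i=\frac{\beta L}{\sqrt{\lambda_{\min}(V_i)}}.$$
Here $x_s$ and $r_s$ are the features and rewards of the arms it explored, and
$$\beta=1+\sqrt{2\log(NT)+d\log(1+TL^2/d)}.$$
In each round the agent sorts the estimates $\langle\hat\theta_i,x_{ij}(t)\rangle$ and uses the top $N$ arms as its view. It is *confident* if the largest $\min\{N+1,K\}$ estimates differ pairwise by more than $2w_i$.

*Building the Table:* Let $W=N\ell+1$. Time outside exploration is divided into epochs, each consisting of $W$ pairs of consecutive rounds. An epoch is *clean* if all agents are confident in all of its rounds. One uniformly random round of each epoch is its *probe*.

The *report* on an epoch takes $W$ flag bits and is sent during the next epoch. For the first bit, each agent submits 1 if it was confident throughout, so the flag tells everyone whether the epoch was clean. The other $N\ell$ bits spell out the views at the probe, one agent at a time, while the remaining agents submit 1.

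---

**Algorithm 2** OL-GS (at agent $i$)

For epochs $n=1,2,\dots$:

1. Draw the probe. At the start of each pair of rounds, toss a fair coin to make one of them a report round and the other a test round. Submit the Lottery word in both.
2. *Report round.* If $n\ge2$, submit the next bit of the report on epoch $n-1$. Propose according to the Lottery.
3. *Test round.* Draw an open entry uniformly, if there is one. Submit flag 1 exactly when an entry was drawn, the agent is confident, and its view agrees with the entry.
   - If the flag reads 1, play a Gale-Shapley step with that entry's pointer. After its $N^2$-th step, the entry is solved.
   - Otherwise, propose according to the Lottery.
4. *End of epoch $n\ge2$.*
   - If epoch $n-1$ was clean and the reported profile is new, open an entry for it.
   - If epoch $n-1$ was not clean, explore for $X=K\lceil2W/K\rceil$ rounds. In the $s$-th of them, propose to arm $((i+s)\bmod K)+1$. Then update the estimates.

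---

### 3.1 Regret Analysis

Define
$$\tau=\frac{32\,d\,\beta^2L^2}{\kappa\Delta^2},\qquad \Gamma=2\tau+4K+15EW+4E^2N^2 .$$

**Theorem 4.** *Let $\alpha=\max\{\alpha_1,\alpha_2,\alpha_3\}$. Under Assumptions 1 and 3, if all agents run OL-GS, then every agent $i$ has*
$$\mathbb E[R_T^{(i)}(\alpha)]\le\alpha\,\Gamma .$$

The first two terms of $\Gamma$ pay for estimation, the third for discovering the profiles, and the last for solving them. The proof is in Appendix B.

**Remark on Regret Scaling:** Only $\tau$ depends on $T$, and it grows as $d^2L^2\log T/(\kappa\Delta^2)$. For $D=1$ we have $\alpha_2=1$, so the theorem recovers the leading term of Parikh et al. up to a constant. Our additive term is larger than theirs, and we use the horizon and a shared seed.

**Remark on the Ratio:** Taking $p=1$ gives $\alpha_2\ge1-(D-1)2^{-b}$. Thus $\log_2(D/\varepsilon)$ bits secure a $1-\varepsilon$ fraction, however many agents and environments there are. The proof also bounds the $\alpha$-regret on any fixed subset of rounds, and therefore within each environment.

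## 4 Improved Algorithm with a Logarithmic Board

Since the table is public, the agents can check a hash before using it. We change the Lottery in two places. In line 1, provided $|\mathcal S|^2\le2^b$, the matrices are redrawn until $h$ is injective on the solved profiles. In line 4, the agents play Common.

**Theorem 5.** *Let $b\ge2\log_2E$. Under Assumptions 1 and 3, the modified algorithm plays $m^*(e(t))$ in all but at most $\Gamma$ rounds in expectation. In particular, $\mathbb E[R_T^{(i)}(1)]\le\Gamma$ for every agent.*

The size of this board does not depend on the number of agents or arms. The proof is in Appendix C.

## 5 Arbitrarily Many Environments

Rule 1 does not need to know which environment a matching came from. It only needs a list of matchings that contains the current stable one. When the arms' rankings are fixed, such a list can be learned directly.

**Theorem 6.** *Suppose that the arms' rankings are fixed but unknown, and that Assumption 3 holds. Let the features be otherwise arbitrary, and let $M$ be the number of distinct matchings among $m^*(e(1)),\dots,m^*(e(T))$. There is an algorithm with $b=0$, which does not know $M$, such that for $\alpha=1/(2\sqrt M)$ and every agent $i$,*
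$$\mathbb E[R_T^{(i)}(\alpha)]\le\alpha\,\big(2\tau+4K+15MW+KN^2\big).$$

This bound applies even if no profile ever occurs twice. The proof is in Appendix C.

## 6 Lower Bounds and the Price of Ambiguity

The board displays one of $Q=2^{b+1}$ values in each round.

**Theorem 7.**

*(a) For $n\ge2$ and $N\ge2n-1$, we have $\alpha^*(N,n^2,2n-1,b)\le 2Q/n$.*

*(b) For $2\le s\le E-1$, we have $\alpha^*\big(\binom Es,E,s,b\big)\le\dfrac Qs+\dfrac{s-1}{E-s+1}$.*

*Both bounds hold with fixed arm rankings and i.i.d. environments. They hold even if the agents know everything except the environment draws, and the board is replaced by an arbitrary $Q$-valued message from a helper who sees the current environment.*

Part (a) uses few agents, but its rewards and frequencies span an exponential range. Part (b) uses uniform frequencies and rewards close to 0 or 1, but exponentially many agents. Part (a) also shows that the ratio in Theorem 6 is optimal up to a constant when $N\ge2\sqrt M$.

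Combining the upper and lower bounds gives our main result.

**Theorem 8 (Price of Ambiguity).**

*(i) For all $N\ge2$ and all $E$ and $D$, with $P=\min\{D,N,\sqrt E\}$,*
$$\frac1{4P}\le\alpha^*(N,E,D,0)\le\frac8P .$$

*(ii) For all $E$, $D$ and $b$, with $P_b=\max\big\{1,\min\{D/2^b,\sqrt{E/2^b}\}\big\}$,*
$$\frac1{4P_b}\le\inf_N\alpha^*(N,E,D,b)\le\frac8{P_b}.$$

*(iii) If $b\ge2\log_2E$, then $\alpha=1$ is achievable for all $N$ and $D$. If $b\le\log_2E-6$, then $\inf_N\alpha^*(N,E,E,b)<3/4$.*

*All the achievability statements hold with logarithmic regret.*

Theorems 7 and 8 are proved in Appendices D and E.

## 7 Conclusion and Future Work

We have determined, up to constants, how much reward decentralized agents lose when they cannot individually recognize the environment, and how quickly communication restores it. Three questions remain.

- Assumption 1 excludes environments that differ only in the arms' rankings. We do not know whether a $1/\sqrt E$ fraction can still be learned there.
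- The best ratio may be larger in markets that have both polynomially many agents and a bounded range of rewards.
- The number of bits needed for the full reward lies between $\log_2E-6$ and $\lceil 2\log_2E\rceil$, and the leading constant is open.

## A Notations

| Notation | Meaning |
|---|---|
| $N,K,T$ | Numbers of agents, arms and rounds |
| $E,D$ | Number of environments and ambiguity |
| $b,Q$ | Word length and number of board values, $Q=2^{b+1}$ |
| $\sigma_i^e,\sigma^e$ | View of agent $i$ and profile in environment $e$ |
| $m^*(e)$ | Agent-optimal stable matching of $e$ |
| $\mathcal S,C,C_i$ | Solved entries, public candidates, candidates of agent $i$ |
| $W,X$ | Pairs of rounds per epoch and length of an exploration block |
| $\beta,w_i,\tau$ | Confidence radius, confidence width and sufficient exploration |

## B Proof of Theorem 4

**Proof Sketch:**

1. **The Lottery:** Once the active environment is solved and the views are correct, each agent does at least as well as in the stable matching with probability at least $\alpha$.
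2. **Good Event:** With high probability confident agents have correct views, and all agents are confident after $\tau$ exploration rounds.
3. **Counting:** On the good event, at most $\Gamma-1$ rounds in expectation fall outside the first case.

### B.1 The Lottery

Say that agent $i$ is *served* in a round with environment $e$ if it is matched to an arm that it likes at least as much as $m_i^*(e)$. The first lemma restates stability in the form we need.

**Lemma 9.** *Suppose that every agent $k$ proposes to an arm that it likes at least as much as $m_k^*(e)$. Then every agent $i$ that proposes to $m_i^*(e)$ is accepted.*

*Proof.* Let $k\ne i$ also propose to $j=m_i^*(e)$. Since $j\ne m_k^*(e)$, agent $k$ strictly prefers $j$ to $m_k^*(e)$. The pair $(k,j)$ does not block $m^*(e)$, so $j$ prefers $i$ to $k$. ∎

**Lemma 10.** *Suppose that the solved entries are correct, that they include the active environment $e$, and that all agents run the Lottery with their true views. Then each agent is served with probability at least $\max\{\alpha_1,\alpha_2,\alpha_3\}$.*

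*Proof.* The ratios are nonincreasing in $E$ and $D$, so we may take these to be the size and ambiguity of $\mathcal S$. We show that each rule attains its own ratio.

The board reads $h(\sigma^e)$, so $e\in C_k$ for every agent $k$. Fix agent $i$, and let $a$ be the number of $e'\in C_i$ for which $i$ strictly prefers $m_i^*(e')$ to $m_i^*(e)$. The map $h$ is a uniformly random linear map, so two different profiles collide with probability $2^{-b}$. Hence
$$\mathbb E|C|\le1+(E-1)2^{-b},\qquad \mathbb E[a]\le(D-1)2^{-b}.\tag{1}$$

Condition on $h$, and consider Optimistic$(p)$. If $e\in Z$, then every agent $k$ chooses from a set that contains $m_k^*(e)$, so Lemma 9 applies. If also none of the $a$ better environments is in $Z$, then agent $i$ proposes to $m_i^*(e)$ and is accepted. Therefore
$$\Pr[i\text{ is served under Optimistic}(p)\mid h]\ge p(1-p)^a\ge p-p^2a.\tag{2}$$

Under Common the proposals form a matching, so all of them are accepted. Agent $i$ is served if one of the $a$ better environments is drawn. Therefore
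$$\Pr[i\text{ is served under Common}\mid h]\ge a/|C|.\tag{3}$$

For Rule 1 we have $p^2=1/|C|$, so the terms involving $a$ cancel when we average (2) and (3). This leaves $\frac12|C|^{-1/2}$. Jensen's inequality and (1) show that its expectation is at least $\alpha_1$.

For Rule 2, $p$ does not depend on $h$. Taking expectations in (2) and using (1) gives $\alpha_2$.

For Rule 3, agent $i$ gets its top arm if it is drawn and that arm is not. This has probability $\frac1N(1-\frac1K)\ge\alpha_3$. ∎

### B.2 Good Event Construction

We use Theorem 2 of Abbasi-Yadkori et al. (2011) in the following form. Consider ridge regression with regularizer $I$, predictable features, conditionally 1-subgaussian noise and $\|\theta\|\le1$. With probability at least $1-\delta$, at all times,
$$\|\hat\theta-\theta\|_V\le1+\sqrt{2\log(1/\delta)+\log\det V}.$$

Apply this to each agent's exploration samples with $\delta=1/(NT)$. Since $\det V_i\le(1+TL^2/d)^d$, the event
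$$\mathcal G=\{\|\hat\theta_i-\theta_i\|_{V_i}\le\beta\text{ for all agents and all rounds}\}$$
has probability at least $1-1/T$.

**Lemma 11.** *On $\mathcal G$, a confident agent uses its true view. Once the completed exploration blocks contain at least $\tau$ rounds, all agents are always confident.*

*Proof.* By Cauchy–Schwarz, each estimated mean is within $w_i$ of the true mean. Two estimates that differ by more than $2w_i$ are therefore ordered correctly. This proves the first claim.

Exploration has no collisions, and each block consists of full sweeps through the $K$ arms. After blocks of total length $n\ge\tau$, Assumption 3 gives
$$\lambda_{\min}(V_i)\ge1+\frac nK\Big\lfloor\frac Kd\Big\rfloor\kappa>\frac{\tau\kappa}{2d},$$
so $w_i<\Delta/4$. Each of the true top $N$ arms beats every worse arm by at least $\Delta$. Its estimate therefore beats that arm's estimate by at least $\Delta-2w_i>2w_i$, and the agent is confident. ∎

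Whether an epoch is clean depends only on the features and the current estimates. Estimates change only in exploration blocks, and these are triggered only by unclean epochs. By induction, the estimates, the positions of all epochs and blocks, the set of clean epochs and the event $\mathcal G$ are functions of the features and the noise. They do not depend on the seed.

From now on we fix a noise realization in $\mathcal G$ and take expectations over the seed.

### B.3 Intermediate Lemmas

**Lemma 12.** *Every entry is the profile of an environment $e$, and when it is solved its pointers give $m^*(e)$.*

*Proof.* Entries come from clean epochs, so they are true profiles by Lemma 11. A test for the entry of $e$ succeeds exactly when all agents are confident and the current profile is $\sigma^e$. By Assumption 1 the active environment is then $e$. Thus all $N^2$ steps for this entry are Gale-Shapley steps in the same market. ∎

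Call an epoch *complete* if the horizon does not cut it short. Call a round *settled* if it lies in a complete clean epoch and its environment is already solved.

**Lemma 13.** *The expected number of unsettled rounds is at most*
$$(2\tau+4K+10W)+4EW+4E^2N^2\le\Gamma-1 .$$

*Proof.* There are three kinds of unsettled rounds.

*Rounds outside complete clean epochs.* The block length satisfies $2W\le X\le2W+K$. Let $J=\lceil\tau/X\rceil$. If the $J$-th unclean epoch is epoch $n$, then the $J$-th block follows epoch $n+1$. By Lemma 11, all later epochs are clean. So there are at most $J+1$ unclean epochs and at most $J+1$ blocks. Their total length is at most
$$(J+1)(2W+X)\le(\tau/X+2)\cdot2X\le2\tau+4K+8W.$$
An incomplete last epoch adds at most $2W$.

*Rounds of complete clean epochs whose environment has no entry.* Fix $e$. Let $k_n$ be the number of rounds with environment $e$ in epoch $n$ if that epoch is complete and clean, and let $k_n=0$ otherwise. Let $\nu$ be the first epoch whose probe is one of these rounds, with $\nu=\infty$ if there is none. The $k_n$ are deterministic and the probes are independent, so $\Pr[\nu=n]=\Pr[\nu\ge n]\,k_n/(2W)$. Hence
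$$\mathbb E\sum_{n\le\nu}k_n=\sum_nk_n\Pr[\nu\ge n]=2W\Pr[\nu<\infty]\le2W.$$
The entry for $e$ exists by the end of epoch $\nu+1$, which adds at most $2W$ rounds. Summing over environments gives $4EW$.

*Rounds of complete clean epochs whose environment has an open entry.* Fix $e$. Call a pair of rounds in a complete clean epoch *relevant* if $e$ is active in one of its rounds and the entry of $e$ is open at its start. Entries are opened only between epochs, so every round to be counted for $e$ lies in a relevant pair.

Relevance is determined before the random draws for the pair. With probability at least $1/2$, the test falls on a round with environment $e$. It then selects the entry of $e$ with probability at least $1/E$. In that case a Gale-Shapley step for $e$ is played. At most $N^2$ such steps are ever played, so the expected number of relevant pairs is at most $2EN^2$. These contain at most $4EN^2$ rounds, and summing over environments gives $4E^2N^2$.

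Finally, $10W+4EW+1\le15EW$, which gives the stated comparison with $\Gamma$. ∎

### B.4 Regret

In a settled round no test can succeed, because every open entry has a profile different from the current one. The agents therefore run the Lottery with their true views. Whether a round is settled is determined before its Lottery draws.

By Lemmas 10 and 12, agent $i$ is served in such a round with conditional probability at least $\alpha$. Means are nonnegative, so the conditional expected $\alpha$-regret of the round is at most zero. Every other round contributes at most $\alpha$. Averaging over the noise and using Lemma 13,
$$\mathbb E[R_T^{(i)}(\alpha)]\le\alpha(\Gamma-1)+\alpha T\Pr[\mathcal G^c]\le\alpha\Gamma.\qquad∎$$

## C Proofs of Theorems 5 and 6

### C.1 A Logarithmic Board

The changes to the Lottery do not affect estimation or the table, so Lemmas 11–13 still hold. On $\mathcal G$ we have $|\mathcal S|^2\le E^2\le2^b$. A draw of $h$ then fails to be injective on the solved profiles with probability at most $\binom E2 2^{-b}\le\frac12$. The redrawing thus takes at most two attempts in expectation, and it needs no communication.

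In a settled round, injectivity gives $C=\{e(t)\}$, and Common produces $m^*(e(t))$. The expected number of other rounds is at most $(\Gamma-1)+T\Pr[\mathcal G^c]\le\Gamma$. ∎

### C.2 Arbitrarily Many Environments

The agents first learn the arms' rankings. For each arm and each pair of agents, they spend one round in which only that pair proposes to the arm, while the others propose to a different arm. They spend a second round announcing the winner on the flag. After at most $KN^2$ rounds, every agent knows all the arms' rankings.

They then run Algorithm 2 with the following changes.

- When a profile from a clean epoch is reported, each agent computes its agent-optimal stable matching. That matching is added to a public list if it is new.
- There are no tests, and the Lottery is played in both rounds of each pair.
- The Lottery uses Rule 1, with $C$ and every $C_i$ equal to the list of matchings. In the Optimistic move, an agent ranks arms outside its view below all arms in it.

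On $\mathcal G$ the list has at most $M$ matchings. Call a round settled if it lies in a complete clean epoch and $m^*(e(t))$ is on the list. Each agent's stable partner lies in its view, so the agent correctly identifies the arms that it prefers to this partner.

Let $a$ be the number of listed matchings that give agent $i$ such an arm. Inequalities (2) and (3) hold with the same proofs. Agent $i$ is therefore served in a settled round with probability at least $1/(2\sqrt M)$.

The first count in Lemma 13 is unchanged. For the second, group the rounds by their stable matching instead of their environment. Probing any round of a group puts its matching on the list, so the same argument gives $4MW$. The third kind of round does not occur. Adding the initial $KN^2$ rounds and arguing as in Section B.4 gives the bound. ∎

## D Proof of Theorem 7

**Proof Sketch:** We draw environments independently, which reduces any algorithm to a one-round rule. We then build two markets in which every such rule earns only a small fraction of the total stable reward.

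### D.1 Reduction to One Round

In both markets the means are positive, distinct for each agent, and determined by the environment. Take $d=1$, $\theta_i=1$ and $x_{ij}=\mu_{ij}$. Assumption 3 then holds for some $\kappa,\Delta>0$ that do not depend on $T$.

Draw the environments independently from a distribution $\pi$. Condition on all of the algorithm's randomness and on the history before round $t$. The environment $e(t)$ still has distribution $\pi$. The board is now a function of $e(t)$ with at most $Q$ values, which we call the *message*. Each proposal is a function of the message and of the proposer's own means. Call any such collection of functions a *rule*.

Suppose that the expected total stable reward is at least $Y^*$, and that every rule has expected total reward at most $Y$. Then the expected $\alpha$-regrets of the agents sum to at least $(\alpha Y^*-Y)T$. If $\alpha>Y/Y^*$, some fixed sequence of environments gives some agent linear $\alpha$-regret. Hence
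$$\alpha^*\le Y/Y^*.\tag{4}$$

Throughout, $\varepsilon\in(0,1/2)$ is a parameter that will tend to zero.

### D.2 The Grid Market

*Construction.* The arms are $A_1,\dots,A_n$ and $B_1,\dots,B_n$, together with one home arm for each agent. Each $A_r$ prefers lower-numbered agents, and each $B_c$ prefers higher-numbered agents. The home arms have arbitrary fixed rankings.

The environments are the cells $(r,c)\in[n]^2$. Cell $(r,c)$ is *owned* by agent $n+c-r$ and has value $v_{rc}=\varepsilon^{2n-r-c}$. In environment $(r,c)$, the *awake* cells are
$$\{(r,c'):c'\le c\}\cup\{(r',c):r'\le r\}.$$
These cells have distinct owners. The means are as follows.

- The owner of an awake cell $(r',c')$ has mean $v_{r'c'}$ for $A_{r'}$ and $(1-\varepsilon)v_{r'c'}$ for $B_{c'}$. Its other means lie in $(0,\varepsilon^{2n}]$ and depend only on that cell.
- Every other agent is *idle*. Its means lie in $(0,\varepsilon^{2n}]$, and its top three arms are its home arm, $A_r$ and $B_c$, in this order.

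Since $N\ge3$, an idle view identifies the environment. Any other view identifies a cell, and a cell is awake in at most $2n-1$ environments. The ambiguity is thus at most $2n-1$. The profile identifies the set of awake cells, so Assumption 1 holds.

*Stable reward.* Run Gale-Shapley in environment $(r,c)$. In the first step, the only possible collision is at $A_r$, among the owners of the awake cells of row $r$. The rejected agents move to distinct, unoccupied arms $B_{c'}$, and the process ends. So the owner of $(r,c)$ gets at least $(1-\varepsilon)v_{rc}$.

Let $\pi(r,c)=u/v_{rc}$, where $u$ is the normalizing constant. We may then take $Y^*=(1-\varepsilon)n^2u$.

*Reward of a rule.* Call environment $(r,c)$ a *row win* if the owner of cell $(r,c)$ is matched to $A_r$ in it, and a *column win* if that agent is matched to $B_c$. Apart from the reward for such a win, every agent's reward in this environment is at most $\varepsilon v_{rc}$.

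Suppose that $(r,c')$ is a row win, and that $(r,c)$ with $c>c'$ has the same message. The owner of $(r,c')$ has the same means in both environments, so it proposes to $A_r$ in both. Its number is lower than that of the owner of $(r,c)$. Hence $(r,c)$ is not a row win.

Each row therefore has at most $Q$ row wins. For $r'<r$, the owner of $(r',c)$ has a higher number than the owner of $(r,c)$, so the same argument gives at most $Q$ column wins in each column. We may take $Y=u\,(2Qn+n^2N\varepsilon)$.

Applying (4) and letting $\varepsilon\to0$ gives $\alpha^*\le2Q/n$. This proves (a).

### D.3 The Subset Market

*Construction.* The environments are the elements of $[E]$, and $\pi$ is uniform. There is one agent for each $s$-element subset $U\subseteq[E]$. The arms are the $(s-1)$-element subsets, one home arm for each agent, and one marker arm for each environment. The arms have arbitrary fixed rankings. In environment $e$, the means are as follows.

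- An agent $U\ni e$ is *awake*. Its means lie in $[1-\varepsilon,1]$ for the $s$ arms that are subsets of $U$, and in $(0,\varepsilon]$ for all other arms. They are the same for every $e\in U$.
- Every other agent is *idle*. Its means lie in $(0,\varepsilon]$, and its top two arms are its home arm and the marker of $e$, in this order.

An idle view identifies the environment, and an awake view occurs in $s$ environments. So the ambiguity is $s$. Since $s\le E-1$, every environment has an idle agent, and Assumption 1 holds. Each environment has $n_0=\binom{E-1}{s-1}$ awake agents.

*Stable reward.* In environment $e$, define the *free arm* of an awake agent $U$ to be $U\setminus\{e\}$, and that of an idle agent to be its home arm. Free arms are distinct. Any arm that an agent ranks above its own free arm is a subset containing $e$, so it is nobody's free arm.

Consider the first Gale-Shapley step in which some agent is rejected by its free arm. In that step every agent proposes at or above its own free arm, so no free arm has two proposers. This is a contradiction. Every awake agent therefore gets at least $1-\varepsilon$, and we may take $Y^*=(1-\varepsilon)n_0$.

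*Reward of a rule.* An agent can earn more than $\varepsilon$ in only two ways.

First, it may be matched to a subset containing $e$. The number of such arms is
$$\binom{E-1}{s-2}=n_0\,\frac{s-1}{E-s+1}.$$

Second, it may be awake and propose to its free arm. When awake, agent $U$ has one proposal for each message, and its free arms in different environments are different. So it proposes to its free arm in at most $Q$ of these environments. The expected number of agents that do so is at most $Q\binom Es/E=Qn_0/s$.

We may therefore take
$$Y=n_0\Big(\frac Qs+\frac{s-1}{E-s+1}\Big)+N\varepsilon .$$
Applying (4) and letting $\varepsilon\to0$ proves (b). ∎

## E Proof of Theorem 8

*Achievability.* Since $1+(E-1)2^{-b}\le2\max\{1,E/2^b\}$, we have $\alpha_1\ge\frac14\min\{1,\sqrt{2^b/E}\}$. Taking $p=\frac12\min\{1,2^b/D\}$ gives $\alpha_2\ge\frac14\min\{1,2^b/D\}$. Together with $\alpha_3=1/(2N)$, Theorem 4 yields the left inequalities in (i) and (ii). Theorem 5 gives the first claim of (iii).

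*Impossibility in (i).* Let
$$n=\min\Big\{\lfloor\sqrt E\rfloor,\Big\lfloor\frac{N+1}2\Big\rfloor,\Big\lfloor\frac{D+1}2\Big\rfloor\Big\}\ge\frac P2 .$$
If $n=1$, then $8/P\ge1$ and there is nothing to prove. Otherwise $n^2\le E$ and $2n-1\le\min\{N,D\}$. Theorem 7(a) with $Q=2$ then gives $\alpha^*\le4/n\le8/P$.

*Impossibility in (ii) and (iii).* We claim that
$$\inf_N\alpha^*(N,E,D,b)\le\frac QD+4\sqrt{\frac QE}.\tag{5}$$
If $D=1$ or $E<4Q$, the right side exceeds 1. Otherwise let $s=\min\{D,\lfloor\sqrt{QE}\rfloor\}$, so that $2\le s\le E/2$. Then
$$\frac Qs\le\frac QD+2\sqrt{\frac QE},\qquad\frac{s-1}{E-s+1}\le\frac{2s}E\le2\sqrt{\frac QE},$$
and Theorem 7(b) gives (5).

With $Q=2^{b+1}$, the right side of (5) is at most $(2+4\sqrt2)\max\{2^b/D,\sqrt{2^b/E}\}$. Since $2+4\sqrt2<8$ and $\alpha^*\le1$, this proves (ii).

Finally, let $D=E$ and $b\le\log_2E-6$. Then $Q/E\le1/32$, and the right side of (5) is at most $1/32+4/\sqrt{32}<3/4$. This proves (iii). ∎
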